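# Optimal-Order Convergence Rates for Chaotic Schwarz Methods under a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## 1 Preface

We study the chaotic subspace correction algorithm of Huang [11], in which the subproblems are solved one after another in an arbitrary order. A string of steps of any length is called a *round* if every subproblem occurs in it. We first prove an abstract estimate for decompositions that obey a maximum principle. These include overlapping blocks of a symmetric M-matrix and overlapping subdomains for a scalar elliptic form on $H_0^1$. An arbitrary coarse space may be added. Every round multiplies the squared energy norm of the error by at most

$$1-\frac{\omega_1(2-\omega)/4}{1+(1+\sqrt{3n})^2\kappa}.$$

Here $\kappa$ is the condition number of the additive Schwarz operator, $n$ is the number of coarse corrections in the round, and $[\omega_1,\omega]\subset(0,2)$ contains the spectra of the preconditioned subproblems. The number $m$ of subproblems and the length of the round do not appear.

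We then apply this estimate to scalar elliptic problems in any dimension, with mesh size $h$ and with subdomains and overlap of size $H$. If the stiffness matrix is an M-matrix, the factor is $1-c\,\omega_1(2-\omega)H^2$ without a coarse space and $1-c\,\omega_1(2-\omega)/n$ with one. For bounded $n$ these are the orders of the cyclic Schwarz method. For M-matrices and $C^1$ coefficients, the V-cycle with chaotic smoothers also converges uniformly.

Finally, we obtain the same Schwarz rates without a discrete maximum principle, for Lagrange elements of any degree. This requires a stability condition on the subdomains, which we verify for overlapping boxes. It also requires $h\le h_0$, where the threshold is not explicit and depends on the problem, the subdomains and $n$. As in [11], every step uses the current iterate; outdated data are not considered.

For the one-level method in the plane, the factor in [11] differs from 1 by a quantity of the form $(cH^2(1+\log\frac Hh)^{-2})^{m-1}$, which is exponentially small in $m$. Unrestricted products of projections are studied further in [9]. The usual energy estimates concern a fixed sweep [3], [8], [19], rounds of bounded length [17], or random orders [4], [10]. The scalability of an asynchronous two-level method is shown experimentally in [7]. Maximum-norm arguments [1], [5], [15] tolerate any order, and a barrier function can supply the order $H^2$ for exact solvers without a coarse space. They do not apply to coarse corrections or to general inexact solvers, which need not be nonexpansive in those norms.

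Our main tools are two energy inequalities for arbitrary strings of local solves, Lemmas 3.2 and 3.3. The first has the form used by Sakai [16] for quasi-periodic orders. By the divergence theorem of [13], it fails with every constant for three general subspaces. Both are derived from a version of Kato's inequality [12], applied to the accumulated absolute corrections. This sum is a signed analogue of the odometer of the divisible sandpile [14].

## 2 Description of the Algorithm

Let $V$ be a real Hilbert space with energy inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|$. We seek $u\in V$ with

$$a(u,v)=(f,v),\qquad v\in V. \tag{2.1}$$

Let $V_0,V_1,\dots,V_m$ be closed subspaces, with $a$-orthogonal projections $P_i$. We call $V_0$ the coarse space. It may be absent, and the index 0 is then dropped. We assume that

$$\lambda\|v\|^2\le\sum_i\|P_iv\|^2\le\Lambda\|v\|^2,\qquad v\in V, \tag{2.2}$$

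with $\lambda>0$, and put $\kappa=\Lambda/\lambda$.

**Algorithm A.** Fix $q\in[0,1)$ and $u^0\in V$, and write $e^k=u-u^k$. At step $k$ choose any index $\tau(k)$ and set $u^k=u^{k-1}+\delta_k$, where

$$\delta_k\in V_{\tau(k)},\qquad \|P_{\tau(k)}e^k\|\le q\,\|P_{\tau(k)}e^{k-1}\|. \tag{2.3}$$

The steps are *exact* if $q=0$, that is, $\delta_k=P_{\tau(k)}e^{k-1}$. We put $\theta=(1-q)/(1+q)$.

In [11], $V$ is finite dimensional and $\delta_k=R_iA_iP_ie^{k-1}$ with $i=\tau(k)$. Here $A_i$ is the operator of the subproblem and $R_i$ is a symmetric positive definite approximation of $A_i^{-1}$. Suppose the whole spectrum of every $R_iA_i$ lies in $[\omega_1,\omega]\subset(0,2)$. Then (2.3) holds with $q=\max(1-\omega_1,\omega-1)$, and

$$\theta\ge\tfrac14(1-q^2)\ge\tfrac14\omega_1(2-\omega). \tag{2.4}$$

Condition (2.3) also admits solvers that are nonlinear or change from step to step.

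To state the maximum principle, let the elements of $V$ be functions on a measure space, identified when they agree almost everywhere. Write $v^\pm=\max(\pm v,0)$.

**(A1)** The map $v\mapsto v^+$ is continuous from $V$ into $V$, and $a(v^+,v^-)\le0$ for all $v$.

**(A2)** If $1\le i\le m$, $v\in V_i$, $w\in V$ and $|w|\le|v|$, then $w\in V_i$.

Nothing of this kind is required of $V_0$. There are two basic examples. In the first, $a$ is given by a symmetric positive definite matrix with nonpositive off-diagonal entries, and $V_1,\dots,V_m$ are arbitrary coordinate subspaces. In the second, $a$ is a symmetric scalar elliptic form on $H_0^1(\Omega)$, and $V_i=H_0^1(\Omega_i)$ for arbitrary open sets $\Omega_i\subset\Omega$.

## 3 Abstract Results

In Lemmas 3.1–3.3 we assume (A1) and (A2). By (A1), $a(y,z)\le0$ whenever $y,z\ge0$ and $yz=0$. Moreover,

$$\|v^+\|^2\le a(v,v^+),\qquad \|\,|v|\,\|^2\le\|v^+\|^2+\|v^-\|^2\le\|v\|^2. \tag{3.1}$$

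For $e\in V$ and nonnegative $\phi,\psi\in V$, define

$$\Phi(e;\phi,\psi)=\sup\{a(e,v):\ v\in V,\ -\psi\le v\le\phi\}\in[0,\infty].$$

For a matrix $A$ this equals $(r^+,\phi)+(r^-,\psi)$, where $r=Ae$ is the residual.

**Lemma 3.1** *Let $1\le i\le m$ and $\delta=P_ie$. For all nonnegative $\phi,\psi\in V$,*

$$\Phi(e-\delta;\phi,\psi)+a(\delta^+,\phi)+a(\delta^-,\psi)\le\Phi(e;\phi,\psi).$$

Proof. Let $-\psi\le v\le\phi$ and $t>0$. Put

$$p=(v+t\delta-\phi)^+,\qquad r=(v+t\delta+\psi)^-,\qquad \tilde v=v+t\delta-p+r.$$

Thus $\tilde v$ is the truncation of $v+t\delta$ to $[-\psi,\phi]$, and $|\tilde v-v|\le t|\delta|$. By (A2), $\tilde v-v\in V_i$, so $a(e-\delta,\tilde v)=a(e-\delta,v)$.

Since $p(\phi-\tilde v)=0$ and $r(\tilde v+\psi)=0$, we have $a(p,\tilde v)\ge a(p,\phi)$ and $-a(r,\tilde v)\ge a(r,\psi)$. Also $a(\tilde v-v,\tilde v)\ge-\|v\|^2/4$. Using $t\delta=p-r+\tilde v-v$, we obtain

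$$\Phi(e;\phi,\psi)\ge a(e,\tilde v)\ge a(e-\delta,v)+a(p/t,\phi)+a(r/t,\psi)-\frac{\|v\|^2}{4t}.$$

As $t\to\infty$, (A1) gives $p/t\to\delta^+$ and $r/t\to\delta^-$. Taking the supremum over $v$ completes the proof. □

In the next two lemmas we consider an arbitrary string of $K$ exact steps with indices in $\{1,\dots,m\}$. It need not be a round. Its energy loss is

$$L=\|e^0\|^2-\|e^K\|^2=\sum_{k=1}^K\|\delta_k\|^2.$$

Let $\phi,\psi\in V_{\tau(k)}$ be nonnegative. Every $v$ between $-\psi$ and $\phi$ lies in $V_{\tau(k)}$, so $\Phi(e^k;\phi,\psi)=0$. Applying Lemma 3.1 to the steps $k+1,\dots,K$ gives

$$\Phi(e^K;\phi,\psi)+\sum_{l>k}\big[a(\delta_l^+,\phi)+a(\delta_l^-,\psi)\big]\le0. \tag{3.2}$$

**Lemma 3.2** *For every such string, $\|e^0-e^K\|^2\le2L$.*

Proof. Let $U=\sum_k\delta_k^+$ and $W=\sum_k\delta_k^-$. Take $\phi=\delta_k^+$ and $\psi=\delta_k^-$ in (3.2). Since $\Phi\ge0$, the cross terms in $\|U\|^2+\|W\|^2$ have a nonpositive sum. By (3.1), $\|U\|^2+\|W\|^2\le L$. Finally, $e^0-e^K=U-W$. □

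**Lemma 3.3** *For every such string, with $S$ the set of indices occurring in it,*

$$\sum_{i\in S}\|P_ie^K\|^2\le\Lambda L.$$

Proof. For $\phi\ge0$ let $\mu(\phi)=\Phi(e^K;\phi,\phi)$. This functional is monotone, positively homogeneous and superadditive. It is in fact additive: if $|v|\le\phi_1+\phi_2$ and $v_1$ is the truncation of $v$ to $[-\phi_1,\phi_1]$, then $|v-v_1|\le\phi_2$.

Put $Z_k=\sum_{l>k}|\delta_l|$ and $Z=Z_0$. By (3.2),

$$\mu(\phi)+a(Z_k,\phi)\le0,\qquad 0\le\phi\in V_{\tau(k)}. \tag{3.3}$$

Taking $\phi=|\delta_k|$ and summing over $k$, we get

$$\|Z\|^2=\sum_k\|\,|\delta_k|\,\|^2+2\sum_k a(Z_k,|\delta_k|)\le L-2\mu(Z). \tag{3.4}$$

Fix $i\in S$ and a step $k$ with $\tau(k)=i$. By (3.3) and (3.1), $\mu(|v|)\le\|Z_k\|\|v\|$ on $V_i$. Hence $v\mapsto\mu(v^+)-\mu(v^-)$ is a bounded linear functional on $V_i$. Write it as $a(g_i,v)$ with $g_i\in V_i$. For $v\in V_i$,

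$$a(e^K,v)\le\mu(|v|)=a(g_i,|v|)\le\|g_i\|\|v\|,$$

so $\|P_ie^K\|\le\|g_i\|$.

Let $y_i=g_i+P_iZ\in V_i$. We claim that $y_i\le Z$. Put $w=y_i-Z+Z_k$. Since $Z_k\le Z$, we have $w^+\le y_i^+$, and so $w^+\in V_i$. By (3.1) and (3.3),

$$\|w^+\|^2\le a(w,w^+)=\mu(w^+)+a(Z_k,w^+)\le0.$$

Thus $y_i\le Z-Z_k\le Z$, as claimed. Expanding $\|P_iZ\|^2=\|y_i-g_i\|^2$ gives

$$\|g_i\|^2\le\|P_iZ\|^2+2a(g_i,y_i)\le\|P_iZ\|^2+2\mu(y_i^+). \tag{3.5}$$

For a nonempty $S'\subset S$, the function $\min_{i\in S'}y_i^+$ belongs to every $V_i$ with $i\in S'$. By (2.2) it vanishes if $|S'|>\Lambda$. Therefore at most $\Lambda$ of the functions $y_i^+$ are nonzero at almost every point, and $\sum_i y_i^+\le\Lambda Z$. Summing (3.5) and using (2.2) and (3.4), we conclude that

$$\sum_{i\in S}\|P_ie^K\|^2\le\Lambda\big(\|Z\|^2+2\mu(Z)\big)\le\Lambda L.\qquad\square$$

The next lemma reduces inexact solvers to exact ones. It holds for arbitrary closed subspaces.

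**Lemma 3.4** *Let $e^0,\dots,e^K$ be produced by Algorithm A. Let $x^0=e^0,x^1,\dots,x^K$ be the errors produced by exact steps with the same indices. Then*

$$\|e^0\|^2-\|e^K\|^2\ge\theta\big(\|e^0\|^2-\|x^K\|^2\big).$$

Proof. Write $P$ for $P_{\tau(k)}$ in the $k$th term. Put $z^k=e^k-x^k$ and $s=\sum_k\|Pe^{k-1}\|^2$. Since $(I-P)z^k=(I-P)z^{k-1}$ and $Pz^k=Pe^k$,

$$\|z^k\|^2-\|z^{k-1}\|^2=\|Pe^k\|^2-\|Pz^{k-1}\|^2.$$

Summing, and using $z^0=0$ and (2.3), gives $\sum_k\|Pz^{k-1}\|^2\le q^2s$. By the triangle inequality,

$$\|e^0\|^2-\|x^K\|^2=\sum_k\|Px^{k-1}\|^2\le(1+q)^2s.$$

On the other hand,

$$\|e^0\|^2-\|e^K\|^2=\sum_k\big(\|Pe^{k-1}\|^2-\|Pe^k\|^2\big)\ge(1-q^2)s.\qquad\square$$

**Theorem 3.5** *Assume (2.2), (A1) and (A2). Let the steps $1,\dots,K$ of Algorithm A form a round with $n$ coarse corrections, where $n=0$ if there is no coarse space. Then*

$$\|e^K\|^2\le\Big(1-\frac{\theta}{1+(1+\sqrt{3n})^2\kappa}\Big)\|e^0\|^2. \tag{3.6}$$

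*In particular, for exact solvers without a coarse space the factor is $\kappa/(1+\kappa)$.*

Proof. By Lemma 3.4 we may assume that the steps are exact. Cut the round into $2n+1$ consecutive pieces: the $n$ coarse steps and the $n+1$ possibly empty strings of local steps around them. Let $L_j$ be the energy loss of piece $j$, $D_j$ the sum of its corrections, and $x_j$ the error at its end. Put $L=\sum_jL_j$.

For a coarse step $\|D_j\|^2=L_j$, and for a local string $\|D_j\|^2\le2L_j$ by Lemma 3.2. The Cauchy–Schwarz inequality gives $\sum_{j\ge2}\|D_j\|\le\sqrt{3nL}$.

For each index $i$ choose a piece $j(i)$ in which it occurs. We have $P_0x_{j(0)}=0$, so Lemma 3.3 gives $\sum_i\|P_ix_{j(i)}\|^2\le\Lambda L$. Now $e^K=x_{j(i)}-\sum_{j>j(i)}D_j$. By Minkowski's inequality and (2.2),

$$\sqrt\lambda\,\|e^K\|\le\Big(\sum_i\|P_ie^K\|^2\Big)^{1/2}\le\sqrt{\Lambda L}+\sqrt\Lambda\sum_{j\ge2}\|D_j\|\le(1+\sqrt{3n})\sqrt{\Lambda L}.$$

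Hence $\|e^0\|^2=L+\|e^K\|^2\le\big(1+(1+\sqrt{3n})^2\kappa\big)L$, which is (3.6). □

One obtains $n=1$ by calling the coarse solver only when every local problem has been treated since its last call. The local solvers need not wait for it. A related protocol is used in [7].

**Remark 3.6** For bounded $\Lambda$ and $n$, the order of (3.6) in $\theta$ and $\lambda$ is optimal for every decomposition. Use each index once, with $\delta_k=(1-q)P_{\tau(k)}e^{k-1}$. The energy loss $L$ then satisfies $\sum_k\|\delta_k\|^2=\theta L$, and

$$L\le2a(e^0,e^0-e^K)=2\sum_ka(P_{\tau(k)}e^0,\delta_k)\le2\sqrt{\theta L}\,\Big(\sum_i\|P_ie^0\|^2\Big)^{1/2}.$$

For $q=0$ this is the union bound of [6]. If $\lambda$ is the best constant in (2.2), no factor below $1-4\theta\lambda$ is therefore possible.

**Remark 3.7** The assumptions (A1)–(A2) cannot simply be omitted. If the $V_i$ are $m\ge3$ equally spaced lines in the plane, then $\kappa=1$. One sweep has norm $\cos^{m-1}(\pi/m)$, which tends to 1.

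For an arbitrary coarse space, some dependence on $n$ is also necessary. Let $V_1,\dots,V_m$ be the axes of Euclidean $\mathbb R^m$, and let $V_0^\perp$ be spanned by $(\cos\frac{i\pi}m)_{i=1}^m$ and $(\sin\frac{i\pi}m)_{i=1}^m$. Then $\kappa=2$. Alternating the indices $0$ and $i$ approximates the projection onto the line $\{x\in V_0^\perp:x_i=0\}$. Consecutive lines meet at the angle $\pi/m$. Hence there are rounds with norm arbitrarily close to $\cos^{m-1}(\pi/m)$.

## 4 Applications

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron. Consider (2.1) on $H_0^1(\Omega)$ with

$$a(u,v)=\int_\Omega\sum_{i,j=1}^da_{ij}\,\partial_iu\,\partial_jv\,dx,\qquad C_0|\xi|^2\le\sum_{i,j}a_{ij}(x)\xi_i\xi_j\le C_1|\xi|^2, \tag{4.1}$$

where $(a_{ij})$ is symmetric and measurable and $C_0>0$. We write $\|\cdot\|_0$ for the $L^2$ norm and $|\cdot|_1$ for the $H^1$ seminorm.

Take a quasi-uniform coarse triangulation of size comparable to $H$. The coarse space, if used, is its linear finite element space. Let $\Omega$ be covered by subdomains $\Omega_1,\dots,\Omega_m$ of diameter at most $CH$, each the interior of a union of closed coarse simplices. We assume that at most $N$ of their closures share a point. We also assume that there is a partition of unity $\eta_i\ge0$ with $|\nabla\eta_i|\le C/H$ and $\eta_i=0$ in $\Omega\setminus\Omega_i$. The subdomains of the S-CR method treated in [11] are of this kind.

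Let $V^h\subset H_0^1(\Omega)$ be the Lagrange space of a fixed degree on a shape-regular refinement of mesh size $h$. For $i\ge1$, let $V_i^h$ be spanned by the nodal basis functions whose nodes lie in $\Omega_i$. The constants $c,C$ depend only on $\Omega$, $C_0$, $C_1$, the degree, and the constants in these geometric assumptions. The classical additive theory [18, Chapter 3], [19] gives (2.2) with

$$\Lambda\le N+1,\qquad \lambda\ge cH^2\ \text{ without }V_0,\qquad \lambda\ge c\ \text{ with }V_0. \tag{4.2}$$

This holds both for the spaces $V_i^h$ and for the spaces $H_0^1(\Omega_i)$. Theorem 3.5 now yields the following.

**Theorem 4.1** *Let $V=H_0^1(\Omega)$, or let $V=V^h$ have a stiffness matrix with nonpositive off-diagonal entries. Without a coarse space, every round of Algorithm A satisfies*

$$\|e^K\|^2\le(1-c\,\theta H^2)\|e^0\|^2. \tag{4.3}$$

*With the coarse space, every round having at most $n$ coarse corrections satisfies*

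$$\|e^K\|^2\le(1-c\,\theta/n)\|e^0\|^2. \tag{4.4}$$

*The constant $c>0$ is independent of $h,H,m,n,K,q$ and the order of the steps.*

In the discrete case, (A1) and (A2) are applied to the vectors of nodal values. The sign condition holds, for example, for linear elements when $(a_{ij})$ is a scalar function times the identity and the mesh has no obtuse dihedral angles.

We next consider multigrid. Let $M_0\subset\dots\subset M_J=V$ be linear finite element spaces obtained by regular refinement, with quasi-uniform meshes of size $h_j\simeq2^{-j}$. Suppose that $a_{ij}\in C^1(\bar\Omega)$. We use two standard facts [2], [19]. Every $v\in M_J$ has a splitting

$$v=\sum_jv_j,\qquad v_j\in M_j,\qquad \sum_jh_j^{-2}\|v_j\|_0^2\le C\|v\|^2. \tag{4.5}$$

Moreover, for $l\le j$, $w\in M_l$ and $v_j\in M_j$,

$$|a(w,v_j)|\le C\,2^{-(j-l)/2}\|w\|\,h_j^{-1}\|v_j\|_0. \tag{4.6}$$

Here and in the next theorem the constants also depend on the initial mesh and on the $C^1$ norms of the coefficients.

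**Theorem 4.2** *In this setting, suppose that the stiffness matrix of every level has nonpositive off-diagonal entries. Visit the levels $J,J-1,\dots,0$. On each level relax single nodes, subject to (2.3), in any order and any number of times, treating each node at least once. Then the squared energy norm of the error is multiplied by at most $1-c\,\theta$, with $c>0$ independent of $J$ and of the relaxation strings. The same bound holds after any further steps satisfying (2.3), such as the upward half of a V-cycle.*

Proof. By Lemma 3.4 it suffices to treat exact relaxations. Let $L_j$ be the energy loss on level $j$, $D_j\in M_j$ the total correction, and $x_j$ the error on leaving that level. Put $L=\sum_jL_j$.

On level $j$, the projection of the error onto $M_j$ follows Algorithm A for the nodal decomposition of $M_j$, for which $\Lambda\le d+1$. Lemma 3.2 gives $\|D_j\|^2\le2L_j$. Expanding $v_j\in M_j$ in the nodal basis and using Lemma 3.3 gives

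$$a(x_j,v_j)\le C\sqrt{L_j}\,h_j^{-1}\|v_j\|_0.$$

Split the final error $e$ as in (4.5). Since $e=x_j-\sum_{l<j}D_l$, (4.6) yields

$$\|e\|^2=\sum_ja(x_j,v_j)-\sum_{l<j}a(D_l,v_j)\le C\sqrt L\,\|e\|.$$

Thus $\|e^0\|^2=L+\|e\|^2\le CL$. Further steps do not increase the energy norm. □

We now return to the Schwarz method and remove the sign condition on fine meshes. As $h\to0$, an error separates into a strongly convergent part and a part tending weakly to zero. The first is governed by Theorem 3.5 in $H_0^1(\Omega)$. The second can be localized, so that the estimate of [11] applies to it with $N$ in place of $m$. We need the following condition.

**(G)** For every nonempty $S\subset\{1,\dots,m\}$ there is $C_S$, independent of the fine mesh, such that each $v\in V_S^h:=\sum_{i\in S}V_i^h$ can be written as $\sum_{i\in S}v_i$ with $v_i\in V_i^h$ and $\sum_i\|v_i\|^2\le C_S\|v\|^2$.

Let $C_*$ be the largest $C_S$ among the sets with $\bigcap_{i\in S}\bar\Omega_i\ne\emptyset$. For a string of indices $\tau$, let $E_\tau^h$ and $E_\tau$ be the error operators of exact steps on $V^h$ and on $H_0^1(\Omega)$, respectively.

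**Lemma 4.3** ([11, Lemma 3.7]) *Suppose that $C_{S'}\le B$ for all nonempty $S'\subset S$. There is $\sigma<1$, depending only on $B$ and $|S|$, such that $\|E_\tau^hv\|\le\sigma\|v\|$ for all $v\in V_S^h$ and all strings $\tau$ whose set of indices is $S$.*

The two-space constants of [11] satisfy $C_{M_1M_2}^2\le|S|B$ here, and the case $|S|=1$ is trivial. Let $\sigma_*<1$ be a value of $\sigma$ valid for $B=C_*$ and all $|S|\le N$.

**Lemma 4.4** *Assume (G). For each $\varepsilon>0$ there is $\ell$, independent of the fine mesh, with the following property. For every string $\tau$ of local indices there is a string $\tau'$ of length at most $\ell$, with the same set of indices, such that $\|E_\tau^h-E_{\tau'}^h\|\le\varepsilon$ for all $h$.*

Proof. We use induction on the size of the index set $S$ of $\tau$. The case $|S|\le1$ is clear. Otherwise take $\sigma$ from Lemma 4.3 and choose $s$ with $2\sigma^s\le\varepsilon$. Reading from the start, cut $\tau$ into shortest blocks containing all of $S$, followed by a remainder that does not.

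If there are at least $s$ blocks, let $\tau'$ consist of $s$ cyclic sweeps through $S$. Both operators are then within $\sigma^s$ of the projection onto $(V_S^h)^\perp$.

If there are fewer, split off the last index of each block. This writes $\tau$ as at most $2s$ strings, each using a proper subset of $S$. Shorten each by induction, with tolerance $\varepsilon/(2s)$. All the operators have norm at most 1, so the total error is at most $\varepsilon$. □

**Lemma 4.5** *Assume (G). For every fixed round $\tau$,*

$$\limsup_{h\to0}\|E_\tau^h\|\le\max(\|E_\tau\|,\sigma_*).$$

Proof. Take any sequence of meshes with $h\to0$. The projections $P_i^h$ onto $V_i^h$, regarded as operators on $H_0^1(\Omega)$, converge strongly to the projections onto $H_0^1(\Omega_i)$. Indeed, $V_i^h\subset H_0^1(\Omega_i)$, and functions in $C_c^\infty(\Omega_i)$ are approximated by their interpolants.

Call a sequence $z_h\in V^h$ *null* if it tends weakly to zero. Then $\|z_h\|_0\to0$ by Rellich's theorem, and $\|P_0z_h\|\to0$ because $V_0$ is a fixed finite dimensional space. By self-adjointness, $P_i^hz_h$ is again null.

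Let $v_h\in V^h$ be unit vectors at which $E_\tau^h$ attains its norm. Passing to a subsequence, write $v_h=w_h+z_h$, where $w_h\in V^h$ converges strongly to some $v$ and $z_h$ is null. Then

$$1=\|v\|^2+\|z_h\|^2+o(1),\qquad \|E_\tau^hv_h\|^2=\|E_\tau v\|^2+\|E_\tau^hz_h\|^2+o(1).$$

It therefore suffices to prove that

$$\|E_\tau^hz_h\|^2\le\sigma_*^2\|z_h\|^2+o(1). \tag{4.7}$$

For $\chi\in C^\infty(\bar\Omega)$ and $z\in V^h$, let $Mz$ be the nodal interpolant of $\chi z$. The operator $M$ maps $V_i^h$ into itself for $i\ge1$. Interpolation and inverse estimates on each element give $\|Mz-\chi z\|\le C_\chi h\|z\|$. Hence $M$ preserves null sequences, and for two null sequences

$$a(Mz_h,y_h)=\int_\Omega\chi\sum_{i,j}a_{ij}\,\partial_iz_h\,\partial_jy_h\,dx+o(1)=a(z_h,My_h)+o(1).$$

Apply this to the null sequences $(I-P_i^h)z_h$ and

$$y_h=(P_i^hM-MP_i^h)z_h=P_i^hM(I-P_i^h)z_h\in V_i^h.$$

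We obtain

$$\|y_h\|^2=a\big(M(I-P_i^h)z_h,y_h\big)=a\big((I-P_i^h)z_h,My_h\big)+o(1)=o(1). \tag{4.8}$$

Every $x\in\bar\Omega$ has a neighbourhood meeting only those $\bar\Omega_i$ that contain $x$. Choose finitely many smooth functions $\chi_\nu$, supported in such neighbourhoods, with $\sum_\nu\chi_\nu^2=1$ on $\bar\Omega$. Let $S_\nu$ be the corresponding sets of indices and $M_\nu$ the corresponding operators. Then $M_\nu V^h\subset V_{S_\nu}^h$, and $M_\nu P_i^h=0$ for local indices $i\notin S_\nu$.

Let $\tau_\nu$ be obtained from $\tau$ by deleting all indices outside $S_\nu$, including 0. Since $\tau$ is fixed, repeated use of (4.8), followed by Lemma 4.3, gives

$$\|M_\nu E_\tau^hz_h\|=\|E_{\tau_\nu}^hM_\nu z_h\|+o(1)\le\sigma_*\|M_\nu z_h\|+o(1).$$

Every null sequence satisfies $\sum_\nu\|M_\nu z_h\|^2=\|z_h\|^2+o(1)$. Squaring and summing over $\nu$ proves (4.7). □

**Lemma 4.6** *Let $\Omega=(0,1)^d$ and let $1/H$ be an integer. Let the subdomains be all $d$-fold products of the intervals*

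$$I_j=\big((j-\tfrac54)H,\,(j+\tfrac14)H\big)\cap(0,1),\qquad 1\le j\le1/H,$$

*and let the coarse triangulation refine the cubic grid of spacing $H/4$. Then (G) holds, with $C_*$ independent of $H$.*

Proof. Fix $S$ and put $F=\mathbb R^d\setminus\bigcup_{i\in S}\Omega_i$. Distances are taken in the maximum norm. No number is both a left and a right endpoint of the intervals $I_j$. Hence each real $t$ lies in a closed grid interval that meets only those $I_j$ containing $t$. Taking products shows that $F$ is a union of closed grid cubes.

Let $\rho_i=\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega_i)$ and $\rho=\sum_{i\in S}\rho_i$. At most $2^d$ terms are nonzero at any point, so $|\nabla\rho|\le C$. Suppose $\rho(x)<H/8$. Move every coordinate of $x$ that is within $\rho(x)$ of a grid value to that value. The resulting point lies in no $\Omega_i$ with $i\in S$. Thus

$$\rho\ge\min\big(H/8,\operatorname{dist}(\cdot,F)\big).$$

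A function $v\in V_S^h$, extended by zero, vanishes on $F$. For each grid cube $Q\subset F$, Hardy's inequality along the rays from its centre gives

$$\int_{3Q\setminus Q}\frac{v^2}{\operatorname{dist}(x,Q)^2}\,dx\le C\int_{3Q}|\nabla v|^2\,dx.$$

Summing over $Q$, with $v/\rho=0$ on $F$, we get

$$\|v/\rho\|_0^2\le C\big(|v|_1^2+H^{-2}\|v\|_0^2\big). \tag{4.9}$$

Let $v_i\in V_i^h$ have the nodal values of $\rho_iv/\rho$, so that $v=\sum_{i\in S}v_i$. On each element $T$ of diameter $h_T$,

$$|v_i|_{1,T}\le|v|_{1,T}+C\|v/\rho\|_{0,T}.$$

Indeed, if $\max_T\rho>2\min_T\rho$, then $\rho\le Ch_T$ on $T$, and the inverse estimate gives $|v_i|_{1,T}\le Ch_T^{-1}\|v\|_{0,T}$. Otherwise either $v=0$ on $T$, or $\rho_i/\rho$ differs from a constant in $[0,1]$ by at most $Ch_T/\max_T\rho$. In the last case we apply the inverse estimate to $v_i$ minus that constant times $v$.

By (4.9) and the bounded overlap, $\sum_i\|v_i\|^2\le C(\|v\|^2+H^{-2}\|v\|_0^2)$. Friedrichs' inequality now gives $C_S\le CH^{-2}$. If the closures share a point, the support of $v$ has diameter at most $CH$, and it gives $C_S\le C$. □

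**Theorem 4.7** *Let the coefficients satisfy (4.1), and let $V^h$ be Lagrange spaces of any fixed degree on shape-regular meshes, with no sign condition on the stiffness matrix. Assume (G) and fix $n\ge1$. There is $h_0>0$ such that, for $h\le h_0$, (4.3) holds for every round of the one-level method and (4.4) holds for every two-level round with at most $n$ coarse corrections.*

*The constant $c$ now also depends on $C_*$. For the boxes of Lemma 4.6 it is independent of $h,H,m,n,K,q$ and the order. The threshold $h_0$ may depend on the coefficients, the subdomains, the coarse space, the element family and $n$, but not on the round or on $q$.*

Proof. Let $\gamma<1$ be the larger of $\sigma_*$ and the bound that Theorem 4.1 gives for $\|E_\tau\|$ on the class of rounds considered. Thus $1-\gamma^2\ge cH^2$ in the one-level case and $1-\gamma^2\ge c/n$ in the two-level case. Put $\varepsilon=(1-\gamma)/4$.

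Apply Lemma 4.4, with tolerance $\varepsilon/(n+1)$, to each maximal string of local steps. Every $E_\tau^h$ is then within $\varepsilon$ of $E_{\tau'}^h$, where $\tau'$ belongs to a finite set of rounds of the same class. This set does not depend on $h$. By Lemma 4.5 there is $h_0$ such that all these finitely many operators have norm at most $\gamma+\varepsilon$ for $h\le h_0$.

Hence $\|E_\tau^h\|\le(1+\gamma)/2$, and so

$$1-\|E_\tau^h\|^2\ge\tfrac14(1-\gamma^2).$$

This proves the theorem for exact solvers, and Lemma 3.4 supplies the factor $\theta$. □
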